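\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\cost}{cost}
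\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\Corr}{Corr}

\begin{document}

\title[Jump activity thresholds for fully nonlinear PIDEs]{Sharp jump activity thresholds for the curse of dimensionality in fully nonlinear parabolic PIDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how much jump activity a fully nonlinear parabolic PIDE can carry before its numerical solution suffers from the curse of dimensionality. We consider equations with bounded Lipschitz data and a monotone Hamiltonian acting on finitely many jump operators. For Lipschitz Hamiltonians, such as those of Bellman and Isaacs equations, polynomial cost is possible if and only if the intensity of jumps larger than $\delta$ is $O(\ln(1/\delta))$, which is the activity of the Variance-Gamma process. For $C^{1,\theta}$ Hamiltonians, the critical Blumenthal--Getoor index is $\theta/(1+\theta)$, and it rises to $2\theta/(1+2\theta)$ under ellipticity. Below these thresholds we construct Monte Carlo algorithms which, on any time horizon, use a number of samples that is polynomial in the reciprocal accuracy and independent of the dimension. Above them, no randomized algorithm has polynomial cost.
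\end{abstract}

\maketitle

\section{\textbf{Introduction}}

In this paper, we study the computational complexity of high-dimensional partial integro-differential equations (PIDEs) which are nonlinear in their non-local terms. They have the form
\begin{equation}\label{PIDE}
\partial_t u+\cA u+f(t,x,u)+H(t,x,\cB_1u,\dots,\cB_mu)=0\quad\text{on }[0,T)\times\R^d,\qquad u(T,\cdot)=g,
\end{equation}
where $\cA$ generates a Markov process, for instance a jump diffusion, and
\begin{equation}\label{EqB}
\cB_iu(t,x):=\int\big(u(t,x+\eta_i(t,x,z))-u(t,x)\big)\,\nu(dz)
\end{equation}
for a L\'evy measure $\nu$ of possibly infinite activity. We require no smoothing from $\cA$. In particular $\cA=0$ is allowed, and then $H$ acts on the terms of highest order. Such equations arise whenever the jumps are controlled or their law is uncertain; see, e.g., \cite{NN}.

The semilinear case $H=0$ is by now well understood. Neufeld, Schmocker, and Wu \cite{NSW} combine the deep splitting method of \cite{DS} with random neural networks. They analyze its error for jumps of infinite activity and apply it to a Variance-Gamma model in dimension $10\,000$. Multilevel Picard (MLP) approximations \cite{HJKNW} provably solve semilinear PIDEs at a cost which is polynomial in the dimension $d$ and the reciprocal accuracy $1/\eps$ \cite{NW}. Polynomial bounds are also available for linear PIDEs learned by random networks \cite{Gonon}, for McKean--Vlasov equations with jumps \cite{NNS}, and for heat equations with gradient-dependent nonlinearities \cite{RLP}. Where jumps occur in these works, they can be simulated without knowing the solution of the PIDE, and infinite activity costs only a polynomial factor.

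Much less is known when $H\neq0$. Monotone difference schemes converge \cite{CJL}, but they need a spatial grid. Neural solvers for Hamilton--Jacobi--Bellman PIDEs are studied in \cite{Drissi,INEUS}. For discrete-time Bellman equations with finitely many actions, the algorithm of \cite{BJKK} has polynomial cost as long as the discount factor stays away from one, whereas long horizons are intractable in general \cite{KMN,Bell}. Infinitely many controlled jumps resemble an infinitely long horizon. To our knowledge, no algorithm of polynomial cost was known for \eqref{PIDE} with a general nonlinear $H$ and infinite activity.

We show that such algorithms exist, and we locate the activity at which they cease to exist. Let
\[
N(\delta):=\nu(\{z:\|z\|>\delta\}),\qquad \alpha(\nu):=\limsup_{\delta\downarrow0}\frac{\ln(1+N(\delta))}{\ln(1/\delta)},
\]
so that $\alpha(\nu)$ is the Blumenthal--Getoor index. Theorems~\ref{ThmLip}--\ref{ThmLower} and Corollary~\ref{CorMain} give the following picture.
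\begin{center}\smallskip
\begin{tabular}{lll}
\toprule
Hamiltonian & Polynomial cost & No polynomial algorithm\\
\midrule
Lipschitz, elliptic or not & $N(\delta)=O(\ln(1/\delta))$ & otherwise\\
$C^{1,\theta}$ & $\alpha(\nu)<\theta/(1+\theta)$ & $\alpha(\nu)>\theta/(1+\theta)$\\
$C^{1,\theta}$ and elliptic & $\alpha(\nu)<2\theta/(1+2\theta)$ & $\alpha(\nu)>2\theta/(1+2\theta)$\\
\bottomrule
\end{tabular}\smallskip
\end{center}
Thus the Variance-Gamma noise used in \cite{NSW} has exactly the largest order of activity at which Bellman and Isaacs equations remain tractable. For $C^{1,1}$ Hamiltonians the critical indices are $1/2$ and $2/3$, and the index $2/3$ does not improve even for real analytic $H$. The algorithms need no convexity, no small time horizon, and no regularity of the solution beyond the Lipschitz bound that we prove.

Let us indicate where the tools come from. The first row combines a cutoff of the small jumps with a continuous-time version of the scheme in \cite{BJKK}, whose cost we bound by a single exponential in the jump intensity. The second row uses policy iteration. Its interpretation as Newton's method is classical \cite{PB}, and nested simulation of policy iteration is known from optimal stopping \cite{BLS}. Here each step amplifies errors by a power that depends on $\alpha(\nu)$, and the threshold is the point at which convergence stops being superlinear.

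The third row is the hardest. It rests on an energy estimate, used as in the theory of quadratic BSDEs \cite{Tev}. Such an estimate holds only under the law of the process which generates it, and the laws belonging to different cutoffs can be mutually singular. We therefore let the finely resolved process read its policy from a coupled coarse process. This device is related to control with a guide \cite{KS} and to the doubling of variables in continuous dependence estimates \cite{JK}. Finally, the lower bounds hide a reward at the end of one of exponentially many control sequences, as in \cite{KMN}. Balancing the reward against the cost of steering produces the same three thresholds.

\subsection{Outline}
We derive the algorithms in Section~\ref{SecDeriv} and state the assumptions and main results in Section~\ref{SecMain}. Section~\ref{SecEx} contains examples, and Section~\ref{SecProofs} contains the proofs.

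\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of states and jump marks, and $|p|:=\sum_i|p_i|$ for vectors of function values. For a random vector $Y$ of the latter kind, $\|Y\|_2:=\E[|Y|^2]^{1/2}$. For a function $w$ of time and space, $w_t:=w(t,\cdot)$, $\|w\|_\infty$ is its supremum norm, and $\Lip(w)$ is its Lipschitz constant in space, uniformly in time. We set $r(z):=1\wedge\|z\|$, $D(x,y):=\|x-y\|$, and $\cB:=(\cB_1,\dots,\cB_m)$. All functions and kernels are jointly Borel measurable. We often omit the arguments $(t,x)$ of $f$ and $H$.

\section{\textbf{Derivation of the algorithm}}\label{SecDeriv}

In this section we define the building blocks and explain informally how they fit together. The state space $E$ is $\R^d$ or $\R^d\times\R^d$. In the second case we write $\zeta=(x,y)$ and evaluate $f$, $g$, and $H$ at $x$.

An \emph{estimator} $V$ is a randomized procedure which returns a random number or vector $V(t,\zeta)$ for each input $(t,\zeta)\in[0,T]\times E$. Every call uses fresh randomness. It has \emph{accuracy} $\eps$ for a function $w$ if $\sup_{t,\zeta}\|V(t,\zeta)-w(t,\zeta)\|_2\le\eps$.

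\subsection{Lumping the small jumps}
For $\delta\in(0,1)$ we set
\begin{equation}\label{EqLump}
\nu^\delta(dz):=\Big(1\wedge\frac{\|z\|}{\delta}\Big)\nu(dz),\qquad
\eta_i^\delta(t,x,z):=\Big(1\vee\frac{\delta}{\|z\|}\Big)\eta_i(t,x,z).
\end{equation}
Small jumps become larger and rarer, and the drift they produce is preserved because $\eta_i^\delta\,d\nu^\delta=\eta_i\,d\nu$. We denote by $\cB^\delta$ the operators \eqref{EqB} formed with \eqref{EqLump}, and by $u^\delta$ the solution of \eqref{PIDE} with $\cB^\delta$ in place of $\cB$. We also put
\begin{equation}\label{EqLambda}
\Lambda(\delta):=1+\int d\nu^\delta=1+\frac1\delta\int_0^\delta N(s)\,ds.
\end{equation}

A \emph{jump system of rate} $\lambda\ge1$ on $E$ is a family $\cC=(\cC_1,\dots,\cC_m)$ of operators
\[
\cC_iw(t,\zeta)=\lambda\int_E\big(w(t,\zeta')-w(t,\zeta)\big)\,\Pi_i(t,\zeta,d\zeta'),
\]
where the $\Pi_i$ are Markov kernels that can be sampled with a bounded number of operations. The rate can always be increased by adding jumps of size zero. In this way $\cB^\delta$ is a jump system of rate $\Lambda(\delta)$.

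Let $K$ be the a priori bound of Proposition~\ref{PropWP} below. Given a scalar estimator $V$ and $\eps\in(0,1]$, we define the estimator $G=\Diff(V,\cC,\eps)$ as follows. Its $i$-th component is the average of $\lceil\eps^{-2}\rceil$ independent copies of $\lambda(V(t,\zeta')-V(t,\zeta))$ with $\zeta'\sim\Pi_i(t,\zeta,\cdot)$, projected onto $[-K,K]$. If $V$ has accuracy $\eps$ for $w$, then the triangle inequality and the variance formula for an average give
\begin{equation}\label{EqDiff}
\|G(t,\zeta)-p\|_2\le|\cC w(t,\zeta)-p|+2m(1+\|w\|_\infty)\lambda\eps\qquad\text{for all }p\in[-K,K]^m.
\end{equation}

\subsection{Multilevel Picard approximation}
The pair $(u^\delta,\cB^\delta u^\delta)$ solves a fixed point equation with a Lipschitz constant of order $\Lambda(\delta)$. The MLP scheme \eqref{EqMLP} below solves it at cost $e^{C\Lambda(\delta)}\eps^{-3}$. Since $\delta$ has to be a power of $\eps$, this is polynomial when $\Lambda$ grows logarithmically. For higher activity we use this scheme only to obtain a first approximation of fixed accuracy.

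\subsection{Correction step}\label{SecCorr}
Let $H$ be differentiable in $p$, let $\cC$ be a jump system, and let $G^0$ and $G$ be estimators with values in $[-K,K]^m$. We define the deterministic functions
\begin{equation}\label{EqPolicy}
a:=\E\big[\nabla_pH(G^0)\big],\qquad \xi:=\E\big[H(G)-a\cdot G\big],
\end{equation}
and replace \eqref{PIDE} by the \emph{semilinear} equation
\begin{equation}\label{EqCorr}
(\partial_t+\cA+a\cdot\cC)v+f(v)+\xi=0,\qquad v_T=g.
\end{equation}
The process generated by $\cA+a\cdot\cC$ can be simulated by thinning, with one call to $G^0$ per proposed jump. The jump rate then enters the cost of solving \eqref{EqCorr} only linearly. We denote by $\Corr(G^0,G,\cC,\eps)$ the resulting estimator of accuracy $\eps$ for $v$; see Lemma~\ref{LemCorr}.

Suppose that $N(\delta)\approx\delta^{-\alpha}$ and that $H$ is of class $C^{1,\theta}$. Since $u$ is Lipschitz, accuracy $\eps$ for $u$ gives accuracy $\eps^{1-\alpha}$ for $\cB u$. One correction then gives accuracy $\eps^{(1-\alpha)(1+\theta)}$ for $u$. This is a gain exactly when $\alpha<\theta/(1+\theta)$.

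\subsection{The guide process}\label{SecGuide}
Under ellipticity, an error $\eps$ in $w$ causes an error of only $\lambda^{1/2}\eps$ in $\cC w$, rather than $\lambda\eps$, on average along the controlled process. To use this when passing from the cutoff $\delta$ to a cutoff $\delta'<\delta$, we run both approximations together. On $\R^d\times\R^d$, omitting the time variable, we set
\begin{equation}\label{EqGuide}
\begin{aligned}
\cC_i^{\delta',\delta}w(x,y):={}&\int_{\|z\|>\delta}\big(w(x+\eta_i(x,z),y+\eta_i(y,z))-w(x,y)\big)\,\nu(dz)\\
&+\int_{\|z\|\le\delta}\big(w(x+\eta_i^{\delta'}(x,z),y)-w(x,y)\big)\,\nu^{\delta'}(dz)\\
&+\int_{\|z\|\le\delta}\big(w(x,y+\eta_i^{\delta}(y,z))-w(x,y)\big)\,\nu^{\delta}(dz).
\end{aligned}
\end{equation}
This is a jump system of any rate $\lambda\ge\Lambda(\delta)+\Lambda(\delta')$. It acts as $\cB^{\delta'}$ on functions of $x$ and as $\cB^\delta$ on functions of $y$. The policy is computed from $\cB^\delta u^\delta$ at the position $y$ of the guide, and it is kept fixed during a bounded number of corrections.

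\subsection{Pseudocode}
Algorithm~\ref{Alg} collects these steps. Each assignment defines a new procedure in terms of earlier ones, and nothing is computed until the returned estimator is called. The parameters $\tau$, $\eps_0$, $\delta_0$, and $J$ are fixed in Section~\ref{SecProofSmooth}.

\begin{algorithm}[ht]
\small
\caption{Nested corrections for $C^{1,\theta}$ Hamiltonians}\label{Alg}
\begin{algorithmic}[1]
\Function{Degenerate}{$n$}
\State $\eps\gets\eps_0$; \ $V\gets$ MLP estimator of accuracy $\eps_0$ for $u$;
\For{$k\gets1$ to $n$}
\State $G\gets\Diff(V,\cB^\eps,\eps)$; \ $V\gets\Corr(G,G,\cB^{\eps^4},\eps^2)$; \ $\eps\gets\eps^{1+\tau}$;
\EndFor
\State\Return $V$;
\EndFunction
\Function{Elliptic}{$n$}
\State $\delta\gets\delta_0$; \ $V\gets$ MLP estimator of accuracy $\delta_0$ for $u^{\delta_0}$;
\For{$k\gets1$ to $n$}
\State $\delta'\gets\delta^{1+\tau}$; \ $\cC\gets\cC^{\delta',\delta}$; \ $G^0(t,x,y)\gets\Diff(V,\cB^\delta,\delta)(t,y)$;
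\For{$j\gets0$ to $J$}
\State $V_j\gets\Corr(G^0,G^j,\cC,\delta^8)$; \ $G^{j+1}\gets\Diff(V_j,\cC,\delta^8)$;
\EndFor
\State $V(t,x)\gets V_J(t,x,x)$; \ $\delta\gets\delta'$;
\EndFor
\State\Return $V$;
\EndFunction
\end{algorithmic}
\end{algorithm}

\section{\textbf{Setting and main results}}\label{SecMain}

\subsection{Assumptions and Setting}
We fix $T>0$, $m\in\N$, $L\ge1$, and a sequence $(L_k)_{k\in\N}$ in $[1,\infty)$. The letter $C$ denotes constants which depend only on these quantities and, where they occur, on $\alpha$ and $\theta$. In particular, $C$ never depends on $d$. The measure $\nu$ is a L\'evy measure on a Euclidean space of arbitrary dimension.

\begin{assumption}[Linear part]\label{AssLin}
The symbol $\cA$ stands for the transition function $(P_{t,s})$ of a c\`adl\`ag Markov process on $\R^d$. There is also such a transition function $(\bar P_{t,s})$ on $\R^d\times\R^d$ for which $\bar P_{t,s}((x,y),\cdot)$ has marginals $P_{t,s}(x,\cdot)$ and $P_{t,s}(y,\cdot)$, and
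\[
\bar P_{t,s}D^k\le e^{L_k(s-t)}D^k\qquad\text{for all }k\in\N,\ 0\le t\le s\le T.
\]
\end{assumption}

One should think of two copies of the process driven by the same noise. The assumption holds for every L\'evy process, including those of infinite variation, and for L\'evy-driven Ornstein--Uhlenbeck processes whose drift matrix has bounded operator norm. By It\^o's formula it also holds for diffusions whose coefficients are Lipschitz uniformly in $d$, in the Euclidean and Frobenius norms. Only Theorem~\ref{ThmSmooth}(ii) uses $k>1$.

\begin{assumption}[Lipschitz and monotonicity conditions]\label{AssLip}
We have $|g(x)|+|f(t,x,0)|+|H(t,x,0)|\le L$, $\Lip(g)\le L$, and
\begin{align*}
|f(t,x,v)-f(t,y,v')|&\le L(\|x-y\|+|v-v'|),\\
|H(t,x,p)-H(t,y,p')|&\le L(\|x-y\|+|p-p'|)
\end{align*}
for all arguments. Moreover, $H$ is nondecreasing in each $p_i$.
\end{assumption}

\begin{assumption}[Jump coefficients]\label{AssJump}
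We have $\int r\,d\nu\le L$ and, for all $i,t,x,y,z$,
\[
1\wedge\|\eta_i(t,x,z)\|\le r(z),\qquad\|\eta_i(t,x,z)-\eta_i(t,y,z)\|\le Lr(z)\|x-y\|.
\]
\end{assumption}

The last two assumptions are imposed only where stated.

\begin{assumption}[Smoothness]\label{AssSmooth}
For some $\theta\in(0,1]$, the function $H$ is differentiable in $p$ and satisfies $|\partial_{p_i}H(t,x,p)-\partial_{p_i}H(t,x,p')|\le L|p-p'|^\theta$ for all $i,t,x,p,p'$.
\end{assumption}

\begin{assumption}[Ellipticity]\label{AssEll}
We have $\partial_{p_i}H(t,x,p)\ge1/L_k$ for all $i,t,x,k$ and $|p|\le k$.
\end{assumption}

All equations are understood in the mild, or Feynman--Kac, sense. For bounded $w$ and $h$, the statement $(\partial_t+\cA)w+h=0$ means
\begin{equation}\label{EqMild}
w_t=P_{t,s}w_s+\int_t^sP_{t,t'}h_{t'}\,dt'\qquad\text{for all }0\le t\le s\le T.
\end{equation}
By the Chapman--Kolmogorov equation it suffices to check $s=T$. On $\R^d\times\R^d$ we use the same notation, with $\bar P$ in place of $P$.

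\begin{proposition}\label{PropWP}
Let Assumptions~\ref{AssLin}--\ref{AssJump} hold. Then \eqref{PIDE} has a unique bounded solution $u$ with $\Lip(u)<\infty$, and the equation with $\cB^\delta$ has a unique bounded solution $u^\delta$. There is $K\in[1,C]$ such that, for all $\delta\in(0,1)$,
\[
\|u\|_\infty,\ \|u^\delta\|_\infty,\ \Lip(u),\ \Lip(u^\delta),\ \|\cB u\|_\infty,\ \|\cB^\delta u^\delta\|_\infty\le K,\qquad \|u-u^\delta\|_\infty\le C\delta\Lambda(\delta).
\]
\end{proposition}

We count each of the following as one \emph{operation}:
\begin{itemize}
\item an evaluation of $g$, $f$, $H$, $\nabla_pH$, $\eta_i$, or an elementary scalar function;
\item a draw from $P_{t,s}$, $\bar P_{t,s}$, the normalized measure $\nu^\delta$, or the uniform distribution;
\item a comparison, or an arithmetic operation on scalars or vectors.
\end{itemize}
The total masses of the measures $\nu^\delta$ are assumed known. We write $\cost(V)\ge1$ for the supremum over all inputs of the expected number of operations in one call to $V$. Thus the dimension enters the running time only through the price of a single operation. Inexact sampling of the linear part is discussed in Remark~\ref{RemInexact}.

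\subsection{Main Results}
We begin with Lipschitz Hamiltonians. They include Bellman and Isaacs operators with finitely many controls, each of which may have its own jump coefficient.

\begin{theorem}\label{ThmLip}
Let Assumptions~\ref{AssLin}--\ref{AssJump} hold, and let $N(\delta)\le L(1+\ln(1/\delta))$ for all $\delta\in(0,1)$. Then, for every $\eps\in(0,1)$, there is an estimator of accuracy $\eps$ for $u$ whose cost is at most $C\eps^{-C}$.
\end{theorem}

A smooth Hamiltonian allows the activity to grow like a power.

\begin{theorem}\label{ThmSmooth}
Let Assumptions~\ref{AssLin}--\ref{AssSmooth} hold, and let $N(\delta)\le L\delta^{-\alpha}$ for some $\alpha>0$ and all $\delta\in(0,1)$. Suppose that
\begin{enumerate}
\item $\alpha<\theta/(1+\theta)$, or
\item $\alpha<2\theta/(1+2\theta)$ and Assumption~\ref{AssEll} holds.
\end{enumerate}
Then, for every $\eps\in(0,1)$, Algorithm~\ref{Alg} with a suitable $n$ returns an estimator of accuracy $\eps$ for $u$ whose cost is at most $C\eps^{-c}$. The exponent $c$ depends only on $\alpha$ and $\theta$.
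\end{theorem}

The accuracy is uniform in $(t,x)$. By Fubini's theorem it therefore also holds in mean square at any independent random point, which is the type of error considered in \cite{NSW}.

We next show that the three thresholds are sharp. Fix $T>0$ and any L\'evy measure $\nu$ of infinite mass with $\int r\,d\nu<\infty$. For a convex nondecreasing $\psi$ with $\psi(0)=0$, consider
\begin{equation}\label{EqHard}
\partial_tu+\psi(\cB_1u)+\psi(\cB_2u)=0,\qquad u(T,\cdot)=g.
\end{equation}
We call $(d,\eps)$ \emph{hard} if there are $\R^d$-valued coefficients $\eta_1,\eta_2$, independent of $x$, continuously differentiable in $t$, and with $\|\eta_i\|\le r$, for which the following holds. Every randomized algorithm that accesses $g$ through point evaluations and computes $u(0,0)$ with root mean square error at most $\eps$ for all $1$-Lipschitz $g:\R^d\to[0,1]$ needs, for some such $g$, at least $\frac78e^{d/32}$ evaluations in expectation. The algorithm may be adaptive, may know all other data, and may use unlimited computation. In particular, it may train neural networks.

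\begin{theorem}\label{ThmLower}\hfill
\begin{enumerate}
\item Let $\psi(p)=p+p^+$. Then $(\lfloor TN(\delta)/192\rfloor,\delta/2)$ is hard for all sufficiently small $\delta$.
\item Let $\theta\in(0,1]$, $\psi'(p)=(p^+\wedge1)^\theta$, and $\alpha(\nu)>\theta/(1+\theta)$. Then there is $c>0$ such that $(d,d^{-c})$ is hard for infinitely many $d$.
\item The conclusion of {\upshape(ii)} also holds if $\psi'(p)=1+(p^+\wedge1)^\theta$ and $\alpha(\nu)>2\theta/(1+2\theta)$, and if $\psi(p)=2p+\ln\cosh p$ and $\alpha(\nu)>2/3$.
\end{enumerate}
\end{theorem}

We call a class of equations \emph{tractable} if there are $c>0$ and a randomized algorithm which attains accuracy $\eps$ at cost at most $c(d/\eps)^c$ for all $\eps\in(0,1)$ and all members of the class.

\begin{corollary}\label{CorMain}
Let $m\ge2$ and $L\ge3$, and fix a L\'evy measure $\nu$ with $\int r\,d\nu\le L$. Consider the equations \eqref{PIDE} driven by $\nu$, in all dimensions.
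\begin{enumerate}
\item The class given by Assumptions~\ref{AssLin}--\ref{AssJump} is tractable if and only if $N(\delta)=O(\ln(1/\delta))$ as $\delta\downarrow0$.
\item The class given by Assumptions~\ref{AssLin}--\ref{AssSmooth} is tractable if $\alpha(\nu)<\frac{\theta}{1+\theta}$, and it is not tractable if $\alpha(\nu)>\frac{\theta}{1+\theta}$.
\item The class given by Assumptions~\ref{AssLin}--\ref{AssEll} is tractable if $\alpha(\nu)<\frac{2\theta}{1+2\theta}$, and it is not tractable if $\alpha(\nu)>\frac{2\theta}{1+2\theta}$.
\end{enumerate}
\end{corollary}

\section{\textbf{Examples}}\label{SecEx}

We consider $d$ assets $S_1,\dots,S_d$ in the coordinates $x_j=d^{-1/2}\ln S_j$, and let $\cA$ generate a Brownian motion with drift. Let $\nu$ be the L\'evy measure of $d^{-1/2}B$, where $B$ is a standard Brownian motion in $\R^d$, time-changed by an independent subordinator with L\'evy density $c_1s^{-1-\alpha/2}e^{-c_2s}$, $\alpha\in[0,1)$. Chebyshev's inequality gives
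\[
N(\delta)\le c_1\int_0^\infty\Big(1\wedge\frac{s}{\delta^2}\Big)s^{-1-\alpha/2}e^{-c_2s}\,ds .
\]
Uniformly in $d$, this is $O(1+\ln(1/\delta))$ for $\alpha=0$ and $O(\delta^{-\alpha})$ for $\alpha>0$. We take $\eta_i(t,x,z)=\Sigma_iz$ with matrices $\Sigma_i$ of operator norm at most one. They describe $m$ scenarios for the volatilities and correlations of the jumps.

\subsection{Counterparty credit risk in an uncertain Variance-Gamma model}
Let $\alpha=0$ and $H(p)=\max_ip_i$, so that the scenario may be changed at any time. As in \cite[Section~4.4]{NSW}, let $f(v)$ be a multiple of $\min(v,0)$ and let $g$ be a call spread on $\min_jS_j$, shifted by a constant. Then $g$ is bounded and $\Lip(g)=O(\sqrt d)$. Since $f$ and $H$ are positively homogeneous, $u/\sqrt d$ solves the same equation with terminal condition $g/\sqrt d$. Theorem~\ref{ThmLip} therefore computes the worst-case value at cost $C(\sqrt d/\eps)^C$.

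\subsection{Penalized model uncertainty for tempered stable jumps}
If mixtures of the scenarios are penalized by their relative entropy, then $H(p)=\ln\big(m^{-1}\sum_ie^{p_i}\big)$. Assumptions~\ref{AssSmooth} and~\ref{AssEll} hold with $\theta=1$ and $L_k=me^k$. Let $g=\phi\big(d^{-1}\sum_j\phi_j(\ln S_j)\big)$, where $\phi$ is bounded and $\phi,\phi_1,\dots,\phi_d$ have a common Lipschitz constant. Then $\Lip(g)$ is bounded uniformly in $d$, and Theorem~\ref{ThmSmooth}(ii) applies for all $\alpha<2/3$.

\subsection{Conclusion}
These are complexity results. The exponents in our proofs are large, and we make no claim about practical running times. For Variance-Gamma activity and Lipschitz $H$, some growth of the exponent is unavoidable: by Theorem~\ref{ThmLower}(i) it is at least proportional to $T$. In Theorem~\ref{ThmSmooth} it does not depend on $T$.

We leave two questions open. The first is the behaviour exactly at the critical indices in Corollary~\ref{CorMain}(ii) and~(iii). The second concerns special operators. Our hard equations have time-dependent jump directions, so the lower bounds do not decide, for example, the case of the isotropic fractional Laplacian.

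\section{\textbf{Proof of results}}\label{SecProofs}

\subsection{Auxiliary results for controlled jump processes and PIDEs}
Let $\cC$ be a jump system of rate $\lambda$ on $E$. A \emph{policy} is a function $a:[0,T]\times E\to[0,L]^m$. With $\beta:=mL\lambda$, the operator
\[
\Pi^a:=\mathrm{Id}+\beta^{-1}a\cdot\cC=\mathrm{Id}+\sum_{i=1}^m\frac{a_i}{mL}(\Pi_i-\mathrm{Id})
\]
is a Markov kernel. Start at $(t,\zeta)$, let $t<S_1<S_2<\dots$ be the points of a Poisson process of rate $\beta$, move according to $P$ between these times, and apply $\Pi^a$ at each of them. We denote the law of the position at time $s$ by $Q_{t,s}(\zeta,\cdot)$ and set
\[
\I[\varphi](t,\cdot):=\int_t^TQ_{t,s}\varphi_s\,ds.
\]
We call $W:E\to(0,\infty)$ a \emph{weight with constant} $c\ge0$ if $\inf W>0$, $P_{t,s}W\le e^{c(s-t)}W$, and $\cC_iW\le cW$ for all $i$.

\begin{lemma}\label{LemQ}
Let $w$ and $R$ be bounded and let $(\partial_t+\cA+a\cdot\cC)w+R=0$.
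\begin{enumerate}
\item We have $w_t=Q_{t,T}w_T+\I[R]_t$.
\item If $a_i\ge a_*>0$ for all $i$, then
\[
\I\big[|\cC w|^2\big]_t\le\frac{m\lambda}{a_*}\Big(Q_{t,T}w_T^2+2\,\I[|wR|]_t\Big).
\]
\item Every weight $W$ with constant $c$ satisfies $Q_{t,s}W\le e^{c(1+mL)T}W$. If, in addition, $|R|\le\varphi+L|w|$, $|w_T|\le AW$, and $\I[\varphi]\le AW$, then $|w|\le C'AW$, where $C'$ depends only on $c,m,L,T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that if bounded functions $v,h$ satisfy \eqref{EqMild} with ``$\le$'' in place of ``$=$'', then
\begin{equation}\label{EqSub}
v_t\le Q_{t,T}v_T+\I[h-a\cdot\cC v]_t.
\end{equation}
Let $Z$ be the process constructed above, and let $Z_n^-$ be its position at time $S_n$ before $\Pi^a$ is applied. Averaging the assumed inequality over $s=S_1\wedge T$ gives
\[
v(t,\zeta)\le\E\big[\1_{\{S_1>T\}}v_T(Z_T)+\1_{\{S_1\le T\}}(v+h/\beta)(S_1,Z_1^-)\big].
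\]
We have $v+h/\beta=\Pi^av+(h-a\cdot\cC v)/\beta$. Iteration and dominated convergence therefore yield
\[
v(t,\zeta)\le\E\Big[v_T(Z_T)+\frac1\beta\sum_{n:\,S_n\le T}(h-a\cdot\cC v)(S_n,Z_n^-)\Big].
\]
By the Mecke formula for the Poisson process, $\E\sum_{S_n\le T}\varphi(S_n,Z_n^-)=\beta\,\I[\varphi](t,\zeta)$ for bounded $\varphi$. This proves \eqref{EqSub}. Applying it to $\pm(w,h)$ with $h:=R+a\cdot\cC w$ gives (i).

For (ii), let $X$ be the process with transition function $P$ started at $(t,\zeta)$. Fix $s\ge t$ and put $Y_{t'}:=w_s(X_s)+\int_{t'}^sh(t'',X_{t''})\,dt''$. The conditional expectation of $Y_{t'}$ given the past up to $t'$ is $w(t',X_{t'})$, and $Y_t^2=Y_s^2+2\int_t^sh(t',X_{t'})Y_{t'}\,dt'$. Jensen's inequality gives
\[
w_t^2\le P_{t,s}w_s^2+\int_t^sP_{t,t'}(2w_{t'}h_{t'})\,dt'.
\]
Put $\Gamma_i:=\cC_i(w^2)-2w\,\cC_iw=\lambda\int(w(t,\zeta')-w(t,\zeta))^2\,\Pi_i(t,\zeta,d\zeta')$. Then \eqref{EqSub}, applied to $(w^2,2wh)$, reads
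\[
0\le w_t^2\le Q_{t,T}w_T^2+\I\Big[2wR-\sum_ia_i\Gamma_i\Big]_t.
\]
The Cauchy--Schwarz inequality gives $|\cC w|^2\le m\lambda\sum_i\Gamma_i$, and (ii) follows.

For (iii), note that $\Pi^aW\le(1+cmL/\beta)W$. Conditioning on the Poisson times and using the generating function of the Poisson distribution, we get $Q_{t,s}W\le e^{c(1+mL)(s-t)}W$. By (i),
\[
|w_t|\le Q_{t,T}|w_T|+AW+L\int_t^TQ_{t,s}|w_s|\,ds.
\]
Since $|w|/W$ is bounded, Gr\"onwall's iteration proves the last claim.
\end{proof}

By Assumption~\ref{AssLip}, changing one coordinate at a time shows that for any two $\R^m$-valued functions $p,p'$ there is a policy $a$ with
\begin{equation}\label{EqLin}
H(t,x,p')-H(t,x,p)=a\cdot(p'-p).
\end{equation}
Together with Lemma~\ref{LemQ}(iii) for $W=1$, this yields the following stability estimate. If $v$ and $h$ are bounded, $v_T=g$, and $(\partial_t+\cA)v+f(v)+H(\cB^\delta v)+h=0$, then every bounded solution $u^\delta$ satisfies
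\begin{equation}\label{EqStab}
\|v-u^\delta\|_\infty\le C\|h\|_\infty.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{PropWP}]
The map $v\mapsto f(v)+H(\cB^\delta v)$ is Lipschitz for the supremum norm at each time. Hence $u^\delta$ exists and is unique by Banach's fixed point theorem. Using \eqref{EqLin} with $p=0$ and Lemma~\ref{LemQ}(iii) with $W=1$, we get $\|u^\delta\|_\infty\le C$.

On $\R^d\times\R^d$, let $\cC_i$ move $(x,y)$ to $(x+\eta_i^\delta(t,x,z),y+\eta_i^\delta(t,y,z))$ with intensity $\nu^\delta(dz)$. Since $\eta_i^\delta\,d\nu^\delta=\eta_i\,d\nu$, we have $\cC_iD\le L^2D$. Thus $\sigma+D$ is a weight with constant $L_1\vee L^2$ for every $\sigma>0$. By \eqref{EqLin}, the function $\Phi(t,x,y):=u^\delta(t,x)-u^\delta(t,y)$ solves $(\partial_t+\cA+a\cdot\cC)\Phi+R=0$ for some policy $a$, with $|R|\le2LD+L|\Phi|$ and $|\Phi_T|\le LD$. Lemma~\ref{LemQ}(iii) and $\sigma\downarrow0$ give $\Lip(u^\delta)\le C$.

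For bounded Lipschitz $v$, Assumption~\ref{AssJump} shows that $|\cB_iv|$ and $|\cB_i^\delta v|$ are at most $L(2\|v\|_\infty+\Lip(v))$, and that
\begin{equation}\label{EqCons}
|\cB_iv-\cB_i^\delta v|\le2\Lip(v)\int_{\|z\|\le\delta}\|z\|\,\nu(dz)\le2\Lip(v)\,\delta\Lambda(\delta).
\end{equation}
Here $\delta\Lambda(\delta)=\delta+\int(\delta\wedge\|z\|)\,\nu(dz)$ decreases to zero as $\delta\downarrow0$. By \eqref{EqStab} and \eqref{EqCons}, $\|u^{\delta'}-u^\delta\|_\infty\le C\delta\Lambda(\delta)$ for $\delta'<\delta$. So $u^\delta$ converges uniformly to a function $u$ with the stated bounds. By \eqref{EqCons} and dominated convergence, $\cB^\delta u^\delta\to\cB u$ pointwise and boundedly, so $u$ solves \eqref{PIDE}. Finally, \eqref{EqStab} and \eqref{EqCons} show that every bounded Lipschitz solution is the limit of $u^\delta$.
\end{proof}

\begin{remark}\label{RemInexact}
Suppose that $\widetilde P$ also satisfies Assumption~\ref{AssLin} and that $|P_{t,s}\varphi-\widetilde P_{t,s}\varphi|\le\kappa\Lip(\varphi)$ for all bounded Lipschitz $\varphi$. The function $h:=f(u^\delta)+H(\cB^\delta u^\delta)$ has $\Lip(h)\le C\Lambda(\delta)$. Hence $\widetilde P_{t,T}g+\int_t^T\widetilde P_{t,s}h_s\,ds$ is within $C\Lambda(\delta)\kappa$ of $u^\delta$, and it solves the lumped equation for $\widetilde P$ up to a source of size $C\Lambda(\delta)^2\kappa$. By \eqref{EqStab}, the solutions of \eqref{PIDE} for $P$ and $\widetilde P$ differ by at most $C(\delta\Lambda(\delta)+\Lambda(\delta)^2\kappa)$. In Theorems~\ref{ThmLip} and~\ref{ThmSmooth} it thus suffices to sample such a $\widetilde P$ with $\kappa$ a power of $\eps$. For example, one may drop the compensated small jumps of a L\'evy linear part.
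\end{remark}

\subsection{Multilevel Picard approximation and proof of Theorem~\ref{ThmLip}}
The next lemma adapts the arguments of \cite{BJKK,HJKNW}. We give the proof because we need the dependence on $\lambda$.

\begin{lemma}\label{LemMLP}
Let $\cC$ be a jump system of rate $\lambda$. Let $Q_{t,s}$ be Markov kernels on $E$ that can be sampled at expected cost at most $c_*\ge1$, and let $\Xi$ be a scalar estimator with mean $\xi$ and cost at most $c_*$. Let $F(t,\zeta,\cdot):\R^{1+m}\to\R$ be $L$-Lipschitz for $|\cdot|$ and computable with a bounded number of operations. Assume that $|g|,|F(\cdot,\cdot,0)|,|\Xi|\le K'$ for some $K'\in[1,C]$. If $v$ is bounded and
\[
v_t=Q_{t,T}g+\int_t^TQ_{t,s}\big[F(v,\cC v)+\xi\big]_s\,ds,
\]
then for every $\eps\in(0,1]$ there is an estimator of accuracy $\eps$ for $v$ with cost at most $c_*e^{C\lambda}\eps^{-3}$.
\end{lemma}

\begin{proof}
Put $B:=3m+4$, $M:=64B^2$, $\chi:=2M^{-1/2}$, $\ell:=1+2m\lambda$, and $\beta:=8L\ell/\chi$. For an estimator $Y$, let $\|Y\|_*:=\sup_{t,\zeta}e^{-\beta(T-t)}\|Y(t,\zeta)\|_2$. We use two operations on scalar estimators $Y$.

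First, call $Y$ at $(t,\zeta)$ to get $Y_0$, and at $(t,\zeta_i)$ with $\zeta_i\sim\Pi_i(t,\zeta,\cdot)$ to get $Y_i$. Put
\[
\widehat\cD Y(t,\zeta):=\big(Y_0,\lambda(Y_1-Y_0),\dots,\lambda(Y_m-Y_0)\big).
\]
Its mean is $(\E Y,\cC\,\E Y)$, and $\|\widehat\cD Y\|_*\le\ell\|Y\|_*$.

Second, let $S-t$ be exponential with rate $\beta$, and draw $Z_S\sim Q_{t,S}(\zeta,\cdot)$ if $S<T$. Put
\[
\widehat\I Y(t,\zeta):=\1_{\{S<T\}}\beta^{-1}e^{\beta(S-t)}Y(S,Z_S).
\]
Its mean is $\int_t^TQ_{t,s}(\E Y)_s\,ds$, and $\|\widehat\I Y\|_*\le\beta^{-1}\|Y\|_*$.

With $Z_T\sim Q_{t,T}(\zeta,\cdot)$, define $U_0:=0$ and, for $l,n\ge1$,
\begin{equation}\label{EqMLP}
\begin{gathered}
\Delta_0:=g(Z_T)+\widehat\I[F(0)+\Xi],\qquad\Delta_l:=\widehat\I[F(U_l)-F(U_{l-1})],\\
U_n:=\sum_{l=0}^{n-1}\frac1{M^{n-l}}\sum_{j=1}^{M^{n-l}}(\widehat\cD\Delta_l)^{(j)},
\end{gathered}
\end{equation}
where the superscripts indicate independent calls. Let $e_n:=\|U_n-(v,\cC v)\|_*$ and $A:=6K'\ell$. We have $\|\widehat\cD\Delta_0\|_*\le A/2$. The equation for $v$ gives $e_0\le A/2+\chi e_0/8$, so $e_0\le A$. The means of the $\Delta_l$ telescope, so the bias of $U_n$ has norm at most $\chi e_{n-1}/8$. Bounding the standard deviation of each component of each average, we obtain
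\[
e_n\le\frac\chi8e_{n-1}+\frac A2M^{-n/2}+\frac\chi8\sum_{l=1}^{n-1}M^{-(n-l)/2}(e_l+e_{l-1}).
\]
If $e_l\le A\chi^l$ for all $l<n$, the right-hand side is at most $A\chi^n(\frac18+\frac14+\frac14)$. Hence $e_n\le A\chi^n$ for all $n$.

Set $c_0=c_{-1}=0$ and $c_n:=\cost(U_n)$ for $n\ge1$. Then $c_n\le(m+1)\sum_{l<n}M^{n-l}(Cc_*+c_l+c_{l-1})$. By induction, $c_n\le Cc_*(BM)^n=Cc_*\chi^{-3n}$. We take the smallest $n$ with $e^{\beta T}A\chi^n\le\eps$ and return the first component of $U_n$. The cost is at most $Cc_*(e^{\beta T}A/(\chi\eps))^3\le c_*e^{C\lambda}\eps^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLip}]
Apply Lemma~\ref{LemMLP} with $Q=P$, $\cC=\cB^\delta$, $F(v,p)=f(v)+H(p)$, and $\Xi=0$. Under Assumptions~\ref{AssLin}--\ref{AssJump} alone, this shows that
\begin{equation}\label{EqStart}
u^\delta\text{ has an estimator of accuracy }\eps\text{ and cost at most }e^{C\Lambda(\delta)}\eps^{-3}.
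\end{equation}
In the present case, \eqref{EqLambda} gives $\Lambda(\delta)\le1+L(2+\ln(1/\delta))$. By Proposition~\ref{PropWP}, $\|u-u^\delta\|_\infty\le C\delta^{1/2}$, which is at most $\eps/2$ if $\delta$ is a small constant multiple of $\eps^2$. We conclude by \eqref{EqStart} with $\eps/2$ in place of $\eps$.
\end{proof}

\subsection{The correction step and proof of Theorem~\ref{ThmSmooth}}\label{SecProofSmooth}
Throughout this subsection, the hypotheses of Theorem~\ref{ThmSmooth} hold. Since $\alpha<2/3$, \eqref{EqLambda} gives $\Lambda(\delta)\le4L\delta^{-\alpha}$.

\begin{lemma}\label{LemCorr}
Let $\cC$ have rate $\lambda$, and let $G^0,G,a,\xi$ be as in Section~\ref{SecCorr}.
\begin{enumerate}
\item Equation \eqref{EqCorr} has a unique bounded solution $v$, and $\|v\|_\infty\le C$. For $\eps\in(0,1]$ there is an estimator $\Corr(G^0,G,\cC,\eps)$ of accuracy $\eps$ for $v$ with cost at most $C\lambda\eps^{-3}(\cost(G^0)+\cost(G))$.
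\item At every $(t,\zeta)$ and for all $p,p'\in\R^m$,
\begin{align}
|H(p')-H(p)-a\cdot(p'-p)|&\le L\big(\|G^0-p'\|_2^\theta+|p-p'|^\theta\big)|p-p'|,\label{EqTaylor1}\\
|H(p')-a\cdot p'-\xi|&\le L\big(\|G^0-p'\|_2^\theta+\|G-p'\|_2^\theta\big)\|G-p'\|_2.\label{EqTaylor2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $a$ is a policy and $|\xi|\le C$. Existence and uniqueness follow from Banach's theorem, and the bound from Lemma~\ref{LemQ}(iii). By Lemma~\ref{LemQ}(i), $v_t=Q_{t,T}g+\I[f(v)+\xi]_t$.

To sample $\Pi^a$, call $G^0$ once, apply $\Pi_i$ with probability $\partial_{p_i}H(G^0)/(mL)$, and do not move with the remaining probability. By \eqref{EqPolicy} the result has exactly the law $\Pi^a$. Hence $Q_{t,s}$ can be sampled at expected cost $C\lambda\cost(G^0)$. Using one call to $G$ and one independent call to $G^0$, the estimator $\Xi:=H(G)-\nabla_pH(G^0)\cdot G$ is bounded by $C$ and has mean $\xi$. We now apply Lemma~\ref{LemMLP} with these kernels $Q$, with $F(v,p)=f(v)$, and with the trivial jump system of rate one. This proves (i).

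By Assumption~\ref{AssSmooth} and Jensen's inequality, $|a_i-\partial_{p_i}H(p')|\le L\|G^0-p'\|_2^\theta$. Taylor's formula at $p'$ gives \eqref{EqTaylor1}. Inserting $p=G$, taking expectations, and using $1+\theta\le2$ gives \eqref{EqTaylor2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSmooth}{\upshape(i)}]
Define $\tau>0$ by $(1-\alpha)(1+\theta)=1+2\tau$, and note that $\alpha<1/2$ and $1+2\tau<2$. Let $V$ have accuracy $\eps\in(0,1)$ for $u$. By \eqref{EqDiff} and \eqref{EqCons}, $G:=\Diff(V,\cB^\eps,\eps)$ has accuracy $C\eps^{1-\alpha}$ for $\cB u$.

Let $v$ solve \eqref{EqCorr} with $G^0=G$ and $\cC=\cB^{\eps^4}$, which has rate at most $C\eps^{-2}$. Then $b:=u-v$ satisfies $b_T=0$ and $(\partial_t+\cA+a\cdot\cC)b+R=0$, where
\[
R=f(u)-f(v)+\big(H(\cB u)-a\cdot\cB u-\xi\big)+a\cdot(\cB u-\cC u).
\]
By \eqref{EqTaylor2} and \eqref{EqCons}, $|R|\le L|b|+C\eps^{1+2\tau}+C\eps^{4(1-\alpha)}$. Lemma~\ref{LemQ}(iii) gives $\|b\|_\infty\le C\eps^{1+2\tau}$. Thus $\Corr(G,G,\cC,\eps^2)$ has accuracy $C\eps^{1+2\tau}$ for $u$ and cost at most $C\eps^{-10}\cost(V)$. Choose $\eps_0=1/C$ so small that, for $\eps\le\eps_0$, these bounds are at most $\eps^{1+\tau}$ and $\eps^{-11}\cost(V)$.

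By \eqref{EqStart} and Proposition~\ref{PropWP}, accuracy $\eps_0$ can be reached at cost $C$. After $n$ corrections the accuracy is $\eps_n:=\eps_0^{(1+\tau)^n}$ and the cost is at most
\begin{equation}\label{EqProduct}
C\prod_{k<n}\eps_k^{-11}\le C\eps_n^{-11/\tau}.
\end{equation}
For $\eps<\eps_0$, the first $n$ with $\eps_n\le\eps$ satisfies $\eps_n\ge\eps^{1+\tau}$. This proves the claim with $c=11(1+\tau)/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmSmooth}{\upshape(ii)}]
Since $0\le\partial_{p_i}H\le L$, Assumption~\ref{AssSmooth} remains true when $\theta$ is decreased. We may therefore assume $\theta<1$. The condition $\alpha<2\theta/(1+2\theta)$ allows us to choose $\tau\in(0,1)$ such that
\[
\gamma:=\theta\Big(1-\frac\alpha2\Big)-\frac{(1+\tau)(1+\theta)\alpha}{2}\in(0,1).
\]
Put $J:=\lceil3/\gamma\rceil$. We claim that there is $\delta_0=1/C$ with the following property.
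\begin{quote}
If $\delta\le\delta_0$, $\delta':=\delta^{1+\tau}$, and $V$ has accuracy $\delta$ for $u^\delta$, then one pass through the outer loop of \textsc{Elliptic} yields an estimator of accuracy $\delta'$ for $u^{\delta'}$ with cost at most $\delta^{-43(J+2)}\cost(V)$.
\end{quote}
The claim implies the theorem. Indeed, \eqref{EqStart} starts the iteration at cost $C$, the costs multiply as in \eqref{EqProduct}, and $\|u-u^\delta\|_\infty\le C\delta^{1-\alpha}$.

To prove the claim, we work on $\R^d\times\R^d$ with the system $\cC:=\cC^{\delta',\delta}$ of \eqref{EqGuide}, taken with rate $\lambda:=8L(\delta')^{-\alpha}$. Set
\[
\sigma:=\delta^{1-\alpha/2},\qquad\kappa:=\lambda^{1/2}\sigma,\qquad\rho:=(1+D^2/\sigma^2)^{1/2}.
\]
For small $\delta$ we have
\begin{equation}\label{EqSmall}
\lambda^{1/2}\kappa^\theta=(8L)^{(1+\theta)/2}\delta^\gamma\le1,\qquad\delta^{1-\alpha}\le\kappa\le1,\qquad\lambda\le C\delta^{-2}.
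\end{equation}

\smallskip\noindent\textit{Step 1: Every power $\rho^k$, $k\in\N$, is a weight whose constant does not depend on $\delta$ or $d$.}
Fix $i$, and let $\Delta$ be the increment of $x-y$ in a jump of $\cC_i$. In this step, $\int$ denotes integration against the jump intensity in \eqref{EqGuide}. Since lumping preserves the drift,
\[
\Big\|\int\Delta\Big\|=\Big\|\int\big(\eta_i(t,x,z)-\eta_i(t,y,z)\big)\,\nu(dz)\Big\|\le L^2D\le C\sigma\rho.
\]
The common jumps have $\|\Delta\|\le Lr(z)D$, and the other jumps have $\|\Delta\|\le\delta\le\sigma$. Hence $\|\Delta\|\le L\sigma\rho$ and
\[
\int\|\Delta\|^2\le L^3D^2+2\delta\int_{\|z\|\le\delta}\|z\|\,\nu(dz)\le L^3D^2+2\delta^2\Lambda(\delta)\le C\sigma^2\rho^2.
\]
As a function of $x-y$, $\rho^{2k}$ has a gradient of norm at most $2k\rho^{2k-1}/\sigma$ and a Hessian of operator norm at most $4k^2\rho^{2k-2}/\sigma^2$. Along each jump, $\rho$ grows at most by the factor $1+L$. Taylor's formula therefore gives $\cC_i\rho^{2k}\le C_k\rho^{2k}$. The binomial theorem and Assumption~\ref{AssLin} give $\bar P_{t,s}\rho^{2k}\le e^{C_k(s-t)}\rho^{2k}$. Both inequalities pass to $\rho^k$ by concavity of the square root.

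From now on we write $\varphi\lesssim A$ if $\varphi\le CA\rho^k$ for some $k\le C$. By Lemma~\ref{LemQ}(iii), $\varphi\lesssim A$ implies $\I[\varphi]\lesssim A$ for every policy.

\smallskip\noindent\textit{Step 2: Comparison with the guide.}
Let
\[
\Phi:=u^{\delta'}(t,x)-u^\delta(t,y),\qquad p':=\cB^{\delta'}u^{\delta'}(t,x),\qquad p:=\cB^\delta u^\delta(t,y).
\]
Then $\cC\Phi=p'-p$ and $|\Phi_T|\le L\sigma\rho$. Subtracting the two equations shows that, for every policy $a$, we have $(\partial_t+\cA+a\cdot\cC)\Phi+R=0$ with a bounded $R$ such that
\begin{equation}\label{EqR}
|R|\le2L\sigma\rho+L|\Phi|+\big|H(t,x,p')-H(t,x,p)-a\cdot(p'-p)\big|.
\end{equation}
For the policy in \eqref{EqLin} the last term vanishes, so Lemma~\ref{LemQ}(iii) gives
\begin{equation}\label{EqPhi}
|\Phi|\le C\sigma\rho.
\end{equation}

\smallskip\noindent\textit{Step 3: The initial energy bound.}
Let $G^0(t,x,y):=\Diff(V,\cB^\delta,\delta)(t,y)$ and $q_0:=|p'-p|+\kappa$. By \eqref{EqDiff} and \eqref{EqSmall}, $\|G^0-p\|_2\le C\delta^{1-\alpha}\le C\kappa$, and hence $\|G^0-p'\|_2\le Cq_0$. For the rest of the proof we fix the policy $a:=\E[\nabla_pH(t,x,G^0)]$, together with its kernels $Q$ and its operator $\I$. By Assumption~\ref{AssEll}, $a_i\ge1/C$.

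For this policy, \eqref{EqTaylor1}, \eqref{EqR}, and \eqref{EqPhi} give $|R|\le C(\sigma\rho+q_0^{1+\theta})$. Lemma~\ref{LemQ}(ii), applied to $\Phi$, then yields
\[
\I[q_0^2]\le C\kappa^2\rho^2+\I\big[C\lambda\sigma\rho\,q_0^{1+\theta}\big].
\]
By \eqref{EqSmall}, $\lambda\sigma=\lambda^{1/2}\kappa\le\kappa^{1-\theta}$. Young's inequality bounds the last integrand by $\frac12q_0^2+C\kappa^2\rho^{2/(1-\theta)}$. Since $q_0$ is bounded, the first of these terms can be absorbed, and we obtain
\begin{equation}\label{EqInit}
\I[q_0^2]\lesssim\kappa^2.
\end{equation}

\smallskip\noindent\textit{Step 4: Contraction.}
Let $v_j$ solve \eqref{EqCorr} with $G=G^j$, and let $V_j$ and $G^{j+1}$ be as in Algorithm~\ref{Alg}. Put $b_j:=u^{\delta'}(t,x)-v_j(t,x,y)$ and $\kappa_j:=\kappa\delta^{j\gamma}$ for $j\ge0$, and $q_j:=\|G^j-p'\|_2$ for $j\ge1$. We show by induction on $j\le J$ that
\begin{equation}\label{EqInd}
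\I[q_j^2]\lesssim\kappa_j^2,\qquad|b_j|\lesssim\kappa^\theta\kappa_j.
\end{equation}
The constants and the powers of $\rho$ may grow with $j$. This is harmless because $J$ depends only on $\alpha$ and $\theta$.

The first bound for $j=0$ is \eqref{EqInit}. Assume that it holds for some $j\le J$. Since $\cC u^{\delta'}=p'$, the function $b_j$ vanishes at time $T$ and solves
\[
(\partial_t+\cA+a\cdot\cC)b_j+R_j=0,\qquad R_j=f(u^{\delta'})-f(v_j)+H(p')-a\cdot p'-\xi_j,
\]
where $\xi_j$ is given by \eqref{EqPolicy} with $G=G^j$. By \eqref{EqTaylor2}, $|R_j|\le L|b_j|+\varphi_j$ with $\varphi_j:=C(q_0^\theta+q_j^\theta)q_j$. H\"older's inequality with exponents $2/(1-\theta)$, $2/\theta$, and $2$ gives, for every fixed $k\ge0$,
\[
\I[\rho^k\varphi_j]\le C\,\I\big[\rho^{2k/(1-\theta)}\big]^{\frac{1-\theta}2}\Big(\I[q_0^2]^{\frac\theta2}+\I[q_j^2]^{\frac\theta2}\Big)\I[q_j^2]^{\frac12}\lesssim\kappa^\theta\kappa_j.
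\]
The case $k=0$ and Lemma~\ref{LemQ}(iii) prove the second bound in \eqref{EqInd}. Using this bound, the last display, Lemma~\ref{LemQ}(ii), and \eqref{EqSmall}, we obtain
\[
\I\big[|\cC b_j|^2\big]\le C\lambda\,\I\big[|b_j|(L|b_j|+\varphi_j)\big]\lesssim\lambda\kappa^{2\theta}\kappa_j^2\le C\kappa_{j+1}^2.
\]
By \eqref{EqDiff}, $q_{j+1}\le|\cC b_j|+C\lambda\delta^8$. Since $(J+1)\gamma\le5$, we have $\kappa_{j+1}\ge\delta^6$, and thus $\lambda\delta^8\le C\kappa_{j+1}$. Hence $\I[q_{j+1}^2]\lesssim\kappa_{j+1}^2$, which completes the induction.

\smallskip\noindent\textit{Step 5: Accuracy and cost.}
On the diagonal $x=y$ we have $\rho=1$. By \eqref{EqInd}, $V_J(t,x,x)$ has accuracy $C\delta^{J\gamma}+\delta^8\le C\delta^3$ for $u^{\delta'}$. This is at most $\delta'$ when $\delta$ is small. Moreover, $\cost(G^0)\le C\delta^{-2}\cost(V)$. By Lemma~\ref{LemCorr}(i), each pass through the inner loop multiplies the largest cost so far by at most $C\lambda\delta^{-24}\delta^{-16}\le C\delta^{-42}$. For small $\delta$ this proves the claim.
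\end{proof}

\subsection{Proof of Theorem~\ref{ThmLower} and Corollary~\ref{CorMain}}
All three lower bounds come from one construction.

\begin{lemma}\label{LemHard}
Let $\psi$ be convex, nondecreasing, Lipschitz, and differentiable on $(0,\infty)$, with $\psi(0)=0$. Let $\delta\in(0,1)$, $d\in\N$, and $N:=N(\delta)>0$, and put
\[
s:=\frac{\delta N}{40\sqrt d},\qquad\ell:=\psi'(0-),\qquad b:=\psi'(s)-\ell.
\]
If $0<20Tbs\le1$ and
\begin{equation}\label{EqSNR}
64(2\ell+b)\,d\le b^2NT,
\end{equation}
then $(d,Tbs/8)$ is hard.
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors. For $t\in I_j:=[(j-1)T/d,jT/d)$ put
\[
\eta_1(t,z):=-\eta_2(t,z):=\delta\sin^2(\pi dt/T)\,\1_{\{\|z\|>\delta\}}\,\mathbf e_j,
\]
and let both coefficients vanish at $t=T$. For $\omega\in\{-1,1\}^d$ let
\[
g_\omega(x):=\frac12\min\Big\{1,\Big(\frac{\langle\omega,x\rangle}{\sqrt d}-\frac{\|x\|}4\Big)^+\Big\}.
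\]
This function is $1$-Lipschitz. Let $u_\omega$ be the corresponding solution of \eqref{EqHard}. The solution for $g=0$ is zero.

\smallskip\noindent\textit{Step 1: We have $u_\omega(0,0)\ge Tbs$.}
Convexity gives $\psi(p)\ge\ell p$ and $\psi(p)\ge\psi(s)+(\ell+b)(p-s)\ge(\ell+b)p-bs$ for all $p\in\R$. On $I_j$, choose the policy $a=(\ell+b,\ell)$ if $\omega_j=1$ and $a=(\ell,\ell+b)$ otherwise. Then $\psi(p_1)+\psi(p_2)\ge a\cdot p-bs$. Here $\cB$ is itself a jump system, so Lemma~\ref{LemQ}(i) gives
\[
u_\omega(0,0)\ge\E[g_\omega(X)]-Tbs,\qquad X\sim Q_{0,T}(0,\cdot).
\]
The $j$-th coordinate of $X$ is compound Poisson with mean $\mu\omega_j$, where $\mu:=b\delta NT/(2d)$. Its variance is at most $(2\ell+b)\delta^2NT/(2d)$, which by \eqref{EqSNR} is at most $\mu^2/32$. By Markov's inequality, $\|X-\mu\omega\|\le\mu\sqrt d/4$ with probability at least $1/2$. On this event,
\[
\frac{\langle\omega,X\rangle}{\sqrt d}-\frac{\|X\|}4\ge\Big(\frac34-\frac5{16}\Big)\mu\sqrt d=\frac7{16}\mu\sqrt d.
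\]
Since $\mu\sqrt d=20Tbs\le1$, we get $\E[g_\omega(X)]\ge\frac7{64}\cdot20Tbs\ge2Tbs$.

\smallskip\noindent\textit{Step 2: Counting evaluations.}
Let $\omega$ be uniformly distributed. By Hoeffding's inequality, $\mathbb P[g_\omega(x)\ne0]\le e^{-d/32}$ for every fixed $x$. Consider an algorithm with error at most $Tbs/8$, and run it on $0$ and on $g_\omega$ with the same internal randomness, independent of $\omega$. By Step~1 and Chebyshev's inequality, the two outputs lie on opposite sides of $Tbs/2$ with probability at least $7/8$. The runs can differ only if $g_\omega$ is nonzero at one of the points queried in the run on $0$, and these points are independent of $\omega$. If $n$ is their expected number, it follows that $7/8\le ne^{-d/32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
Since $\int r\,d\nu<\infty$, we have $\delta N(\delta)\to0$. Thus $s\le1$ and $20Tbs\le1$ for all small $\delta$ and all $d$, and it remains to check \eqref{EqSNR}. Note that a hard pair stays hard when $\eps$ is decreased.

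In (i), $\ell=b=1$, so \eqref{EqSNR} holds for $d=\lfloor TN/192\rfloor$, which is positive for small $\delta$. Moreover, $Tbs/8=T\delta N/(320\sqrt d)\ge\delta/2$.

In (ii) and (iii) we have $s^\theta/2\le b\le s^\theta$, where $\theta:=1$ for $\psi(p)=2p+\ln\cosh p$. In (ii) we have $\ell=0$, and in (iii) we have $2\ell+b\le5$. Hence there is $c_0>0$ such that \eqref{EqSNR} follows from
\[
d^2\le c_0\,\delta^\theta N(\delta)^{1+\theta}\quad\text{in (ii)},\qquad d^2\le c_0\,\delta^{2\theta}N(\delta)^{1+2\theta}\quad\text{in (iii)}.
\]
By the assumption on $\alpha(\nu)$, there are $c_1>0$ and a sequence $\delta\to0$ along which the relevant right-hand side is at least $\delta^{-3c_1}$. Far enough along this sequence we may take $d=\lceil\delta^{-c_1}\rceil$. Then $s\ge\delta/(40\sqrt d)\ge d^{-1/c_1-1/2}/40$, so $Tbs/8\ge d^{-c}$ for some $c>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorMain}]
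If $\alpha>\alpha(\nu)$, then $\sup_{\delta\in(0,1)}\delta^\alpha N(\delta)<\infty$. The positive statements therefore follow from Theorems~\ref{ThmLip} and~\ref{ThmSmooth}, after enlarging $L$.

The equations in Theorem~\ref{ThmLower}(i), (ii), and (iii) belong to the three respective classes. For $m>2$ we put $\eta_i=0$ for $i>2$ and add $\sum_{i>2}p_i$ to $H$. This proves the negative statements in (ii) and (iii). For (i), suppose that $N(\delta)/\ln(1/\delta)\to\infty$ along a sequence $\delta\to0$, and let $d=\lfloor TN(\delta)/192\rfloor$ and $\eps=\delta/2$. Then $d/\eps\le2\delta^{-2}$ eventually, while $e^{d/32}$ grows faster than every power of $1/\delta$.
\end{proof}

\appendix
\section{Notation}
\begin{center}
\begin{tabular}{ll}
\toprule
$N(\delta)$, $\alpha(\nu)$ & Intensity of jumps larger than $\delta$, and Blumenthal--Getoor index\\
$\cB^\delta$, $u^\delta$, $\Lambda(\delta)$ & Lumped jump operators, lumped solution, and rate, see \eqref{EqLump}--\eqref{EqLambda}\\
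$\cC^{\delta',\delta}$ & Coupling with the guide process, see \eqref{EqGuide}\\
$P$, $\bar P$ & Linear part and its two-point motion, see Assumption~\ref{AssLin}\\
$Q$, $\I$ & Controlled transition kernels and their time integral, see Lemma~\ref{LemQ}\\
$\Diff$, $\Corr$ & Difference and correction estimators, see \eqref{EqDiff} and Lemma~\ref{LemCorr}\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{DS} C.~Beck, S.~Becker, P.~Cheridito, A.~Jentzen, and A.~Neufeld. Deep splitting method for parabolic PDEs. \emph{SIAM J. Sci. Comput.} 43 (2021).

\bibitem{BJKK} C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

\bibitem{BLS} D.~Belomestny, M.~Ladkau, and J.~Schoenmakers. Multilevel simulation based policy iteration for optimal stopping: convergence and complexity. \emph{SIAM/ASA J. Uncertain. Quantif.} 3 (2015).

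\bibitem{RLP} T.~Beretti, T.~Do, A.~Fern\'andez-Hern\'andez, A.~Jentzen, and B.~Kuckuck. Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality. arXiv:2612.44687.

\bibitem{CJL} I.~Chowdhury, E.~R. Jakobsen, and R.~{\O}. Lien. Discretization of fractional fully nonlinear equations by powers of discrete Laplacians. arXiv:2401.09926.

\bibitem{Bell} \emph{The cost of solving a discounted Bellman equation at one state.} Preprint, arXiv:2612.24076.

\bibitem{Drissi} R.~Drissi. A per-component diagnostic protocol for neural HJB-PIDE solvers under control-dependent L\'evy jumps. arXiv:2606.01122.

\bibitem{INEUS} J.-L. Dupret, D.~Gallon, and P.~Cheridito. INEUS: Iterative neural solver for high-dimensional PIDEs. arXiv:2605.06281.

\bibitem{Gonon} L.~Gonon. Random feature neural networks learn Black--Scholes type PDEs without curse of dimensionality. \emph{J. Mach. Learn. Res.} 24 (2023).

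\bibitem{HJKNW} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, T.~A. Nguyen, and P.~von Wurstemberger. Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations. \emph{Proc. R. Soc. A} 476 (2020).

\bibitem{JK} E.~R. Jakobsen and K.~H. Karlsen. Continuous dependence estimates for viscosity solutions of integro-PDEs. \emph{J. Differential Equations} 212 (2005).

\bibitem{KMN} M.~Kearns, Y.~Mansour, and A.~Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Mach. Learn.} 49 (2002).

\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.

\bibitem{NNS} A.~Neufeld, T.~A. Nguyen, and P.~Schmocker. Multilevel Picard approximations for McKean--Vlasov stochastic differential equations with jumps. arXiv:2610.10863.

\bibitem{NN} A.~Neufeld and M.~Nutz. Nonlinear L\'evy processes and their characteristics. \emph{Trans. Amer. Math. Soc.} 369 (2017).

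\bibitem{NSW} A.~Neufeld, P.~Schmocker, and S.~Wu. Full error analysis of the random deep splitting method for nonlinear parabolic PDEs and PIDEs. \emph{Commun. Nonlinear Sci. Numer. Simul.} 143 (2025). arXiv:2405.05192.

\bibitem{NW} A.~Neufeld and S.~Wu. Multilevel Picard approximation algorithm for semilinear partial integro-differential equations and its complexity analysis. arXiv:2205.09639.

\bibitem{PB} M.~L. Puterman and S.~L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. \emph{Math. Oper. Res.} 4 (1979).

\bibitem{Tev} R.~Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. \emph{Stochastic Process. Appl.} 118 (2008).

\end{thebibliography}

\end{document}
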